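# Asymptotically optimal online algorithms for metric multi-dimensional assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-dimensional assignment problem, $k$ sets of $p$ vertices each must be partitioned into $p$ cliques, each containing one vertex of every set. We study the online version, in which the sets arrive one at a time and are distributed irrevocably over the cliques. Assuming the triangle inequality, and with $p$ unrestricted, we determine asymptotically in $k$ the best expected performance ratio of a randomized online algorithm for the four cost functions of Bandelt, Crama and Spieksma. For sum and star costs it tends to $1+2e\approx 6.44$, and this ratio is guaranteed by an algorithm that solves $k-1$ bipartite matching problems. The earlier guarantees for a prescribed order were linear in $k$. For tour and tree costs the best ratio is $k/2+O(\ln k)$. We also answer the two questions of those authors on their recursive heuristics with sum costs: under the triangle inequality, the worst-case ratio is $(1+o(1))k/\ln k$ for a single pass, and $(2+o(1))\ln k$ for the best of all $k!$ orders.

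*Key words:* Multi-dimensional assignment; Online algorithms; Triangle inequality; Recursive heuristics; Worst-case performance

## 1. Introduction

An instance of the $k$-dimensional assignment problem has disjoint sets $X_1,\dots,X_k$ of $p$ vertices each, which we call *layers*. Any two vertices $u,v$ in different layers are joined by an edge of length $d(u,v)\ge0$, and we put $d(v,v)=0$. A *clique* is a set $X=\{x_1,\dots,x_k\}$ with $x_i\in X_i$, and an *assignment* is a partition $M$ of the vertices into cliques. The cost $c(X)$ of a clique is a prescribed function of its edge lengths. The objective is to minimize $c(M)=\sum_{X\in M}c(X)$, and $M_{\rm opt}$ denotes an optimal assignment.

For the costs considered here, the problem is NP-hard already for $k=3$ under the triangle inequality (Crama and Spieksma [4]). Bandelt, Crama and Spieksma [1] introduced two methods for general $k$. Their *hub heuristics* match every layer to one chosen layer. Their *recursive heuristics* add the layers one by one, each at least additional cost. These methods were later combined with local search [2]. For squared Euclidean lengths they reappear in feature matching [5] and in multi-marginal optimal transport, where von Lindheim [7] analyzes both.

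Constant performance ratios are obtained in [1] and [7] by choosing the best hub, or a random one, among all the layers. This is impossible when the layers are successive observations and each must be labelled on arrival. For a prescribed order, the guarantees in these papers grow with $k$. Under the triangle inequality, the best ones we know of are those of [1]: $k/2$ for sum costs, and $k-1$ for the other three cost functions.

Our main purpose is to determine what can be achieved in this situation. An *online algorithm* receives $X_t$ at time $t$, together with the lengths of the edges to earlier layers. It must at once add one vertex of $X_t$ to each of its $p$ partial cliques. Its *ratio* is the supremum of $\mathbb E\,c(M)/c(M_{\rm opt})$ over all instances with $k$ layers and arbitrary $p$. The expectation refers to the random choices of the algorithm, and the instance is fixed in advance. Our algorithms do not know $k$. Our lower bounds allow the algorithm to know $k$ and to use unlimited time.

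Our second purpose is to settle two questions left open in [1] for sum costs. Does the ratio of the single-pass recursive heuristic grow linearly in $k$, as was suspected there? Does the ratio become bounded if all orders of the layers are tried? Both answers are negative, and we find the asymptotic value of both ratios.

Section 2 recalls the cost functions. Section 3 describes the algorithms and states the results. Sections 4–6 treat the online problem for the different cost functions, and Section 7 treats the recursive heuristics with sum costs.

As in [1], an instance satisfies the *$\tau$-inequality* if

$$d(u,v)\le\tau\,(d(u,z)+d(z,v)) \tag{1.1}$$

whenever $u,v,z$ lie in three different layers. It is *metric* if (1.1) holds with $\tau=1$. We write $H_n=1+\frac12+\dots+\frac1n$.

## 2. The cost functions

The following four cost functions are those of [1].

*Sum costs.* The cost of $X$ is $\sum_{i<j}d(x_i,x_j)$.

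*Star costs.* The cost of $X$ is $\min_h\sum_i d(x_h,x_i)$. A vertex $x_h$ attaining the minimum is a *center* of $X$.

*Tour costs.* The cost of $X$ is the length of a shortest Hamiltonian cycle on $X$.

*Tree costs.* The cost of $X$ is the length of a minimum spanning tree on $X$.

These definitions also apply to partial cliques. A single vertex costs nothing, and a tour on two vertices uses their edge twice.

Let $m_{ij}$ be the minimum length of a perfect matching between $X_i$ and $X_j$, with $m_{ii}=0$. For the assignment $M$ under discussion, put

$$a_{ij}=\sum_{X\in M}d(x_i,x_j).$$

Clearly $m\le a$. Both $a$ and $m$ inherit (1.1); for $m$, compose two optimal matchings. For a metric instance they are therefore pseudometrics on $\{1,\dots,k\}$. For sum costs,

$$c(M)=\sum_{i<j}a_{ij},\qquad c(M_{\rm opt})\ge\sum_{i<j}m_{ij}. \tag{2.1}$$

## 3. Online algorithms and their performance

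*Moving hubs.* A fixed hub performs badly when it is far from the other layers. Frequent changes of hub also perform badly, because the errors of successive matchings accumulate. We change the hub at geometrically spaced times, with a random shift. This device is familiar from the minimum latency problem [6] and from online bidding [3].

The *moving-hub heuristic* with base $\lambda\ge2$ is as follows.

Step 1. Draw $U$ uniformly from $[0,1)$. For $r=0,1,\dots$ put $s_r=\lambda^{r-U}$ and $h_r=\lceil s_r\rceil$. The indices $1=h_0<h_1<\cdots$ are the *hubs*.

Step 2. Start one clique at each vertex of $X_1$.

Step 3. When $X_t$ arrives ($t\ge2$), let $h$ be the largest hub smaller than $t$. Compute a minimum length matching between $X_h$ and $X_t$, and add each vertex of $X_t$ to the clique of its partner.

The heuristic solves $k-1$ matching problems, and it consults no earlier layer except the current hub.

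**Theorem 3.1.** *For sum costs and for star costs, the moving-hub heuristic with base $e$ satisfies $\mathbb E\,c(M)\le(1+2e)\,c(M_{\rm opt})$ on every metric instance. For either cost function, every online algorithm has ratio at least $1+2e-O(1/\ln k)$ on metric instances. (See* (4.3), *Example* 4.2 *and Section* 5.)

For sum costs, a constant ratio remains possible if the triangle inequality is relaxed, or if randomization is forbidden.

**Theorem 3.2.** *Let $c$ be the sum cost function.*

(a) *For $\tau\ge1$, the moving-hub heuristic with base $2\tau$ has ratio at most $\tau^2+8\tau^4/\ln(2\tau)$ on instances satisfying the $\tau$-inequality.*

(b) *There is a deterministic polynomial-time online algorithm with ratio at most $25$ on metric instances.*

Part (a) covers squared Euclidean lengths, for which $\tau=2$. We have not determined the best deterministic ratio.

*Recursive heuristics.* The *single-pass recursive heuristic* of [1] is also an online algorithm.

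Step 1. Start one clique at each vertex of $X_1$.

Step 2. For $t=2,\dots,k$, match the partial cliques $X$ to the vertices $u\in X_t$ so as to minimize the sum of the costs $c(X\cup\{u\})$, and extend the cliques accordingly.

For tour and tree costs no online algorithm has a bounded ratio, and this heuristic is asymptotically the best one.

**Theorem 3.3.** *For tour costs and for tree costs, the single-pass recursive heuristic has ratio at most $\frac12(k-1)+\frac14(1+H_{k-1})$ on metric instances. Every online algorithm has ratio at least $\frac12(k-1)$, even when the lengths are Hamming distances. (See Section* 6.)

For sum costs, the ratio of the single-pass heuristic is known to be at most $k/2$, and to equal $3/2$ for $k=3$ and $13/7$ for $k=4$ [1, 4]. We describe it for every $k$ by a linear program.

**Theorem 3.4.** *Let $\alpha_k$ be the ratio of the single-pass recursive heuristic on metric instances with sum costs. Then $\alpha_k$ is the maximum of $\sum_{i<j}a_{ij}$ over all pseudometrics $m\le a$ on $\{1,\dots,k\}$ with $\sum_{i<j}m_{ij}=1$ and*

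$$\sum_{i<t}a_{it}\le\sum_{i<t}a_{ih}+(t-1)m_{ht}\qquad\text{for all }h,t. \tag{3.1}$$

*Moreover,*

$$\frac{k}{1+H_{k-1}}\le\alpha_k\le(1+o(1))\frac{k}{\ln k}.$$

The *multiple-pass recursive heuristic* of [1] runs the single-pass heuristic for every order of the layers and keeps the best result. In [1] its ratio for sum costs was placed between $2-2/k$ and $2\frac{k+1}{k-1}\ln(k+1)$. We show that the upper estimate is asymptotically exact.

**Theorem 3.5.** *On metric instances with sum costs, the multiple-pass recursive heuristic has ratio $(2+o(1))\ln k$. (See* (7.5) *and Example* 7.4.)

Theorems 3.4 and 3.5 hold however ties between optimal matchings are broken. For large $k$, then, the best of $k!$ recursive passes has a worse guarantee than one pass with a moving hub. In all our lower-bound examples, $p$ is very large compared with $k$.

## 4. Sum costs

We begin with two properties of the hubs. Let $w_1,w_2,\dots$ be nonnegative numbers that do not depend on $U$, with only finitely many nonzero. Then

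$$h_{r+1}-1<\lambda s_r,\qquad \mathbb E\sum_r s_rw_{h_r}\le\frac1{\ln\lambda}\sum_i w_i. \tag{4.1}$$

The first inequality is immediate. In the second, the coefficient of $w_i$ on the left is at most the integral of $\lambda^x$ over $\{x: i-1<\lambda^x\le i\}$, which is $1/\ln\lambda$.

Join each index $t\ge2$ to the largest hub smaller than $t$. This gives a tree on $\{1,\dots,k\}$, and $a_{uv}=m_{uv}$ for each of its edges $uv$.

Consider a metric instance and fix $j$. Put $w_i=m_{ij}$ for $i<j$ and $w_i=0$ otherwise, so that $m_{uv}\le w_u+w_v$ for $u,v\le j$. If $i<j$ and $h_b\le i<h_{b+1}$, the tree path from $i$ to $j$ is

$$i,\ h_b,\ h_{b+1},\ \dots,\ h_q,\ j,$$

where $h_q$ is the last hub before $j$, and the first two entries are merged if $i=h_b$. Thus $a_{ij}$ is at most $w_i$ plus twice the total weight of the interior vertices of the path. The hub $h_r$ can be interior only if $i<h_{r+1}$. Hence

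$$\sum_{i<j}a_{ij}\le\sum_i w_i+2\sum_r(h_{r+1}-1)w_{h_r}. \tag{4.2}$$

By (4.1) with $\lambda=e$,

$$\mathbb E\sum_{i<j}a_{ij}\le(1+2e)\sum_{i<j}m_{ij}. \tag{4.3}$$

Summing over $j$ and using (2.1) proves the upper bound of Theorem 3.1 for sum costs.

Next assume only the $\tau$-inequality, with $\tau\ge1$, and take $\lambda=2\tau$. Write the path as $i=u_0,u_1,\dots,u_n=j$. Removing its edges one at a time from the left gives

$$a_{ij}\le\sum_{l=1}^n\tau^l m_{u_{l-1}u_l}\le\sum_{l=1}^n\tau^{l+1}(w_{u_{l-1}}+w_{u_l})\le\tau^2w_i+2\sum_{l=1}^{n-1}\tau^{l+2}w_{u_l}.$$

The hub $h_r$ has position $l\le r-b+1$. After summation over $i$, its coefficient as an interior vertex is at most

$$2\sum_{b\le r}\lambda s_b\tau^{r-b+3}\le2\lambda\tau^3s_r\sum_{l\ge0}(\tau/\lambda)^l=8\tau^4s_r.$$

Now (4.1) and (2.1) give Theorem 3.2(a).

For Theorem 3.2(b), divide the indices into blocks $I_0=\{1\}$ and $I_r=\{2^{r-1}+1,\dots,2^r\}$. When $I_r$ is complete, choose $g_r\in I_r$ minimizing $\sum_{i\in I_r}m_{g_ri}$. We keep an auxiliary bijection $\varphi_r$ from the cliques to $X_{g_r}$, which need not agree with the assignment already made. The map $\varphi_0$ sends each clique to its first vertex, and $\varphi_r$ is $\varphi_{r-1}$ followed by an optimal matching from $X_{g_{r-1}}$ to $X_{g_r}$. A layer $X_t$ with $t\in I_{r+1}$ is assigned by $\varphi_r$ followed by an optimal matching from $X_{g_r}$ to $X_t$.

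Fix $j\in I_{q+1}$ and define $w$ as before. For $i\in I_{b+1}$ with $i<j$, bound $a_{ij}$ along the route $i,g_b,\dots,g_q,j$. For $i=1$, use $g_0,\dots,g_q,j$. As in (4.2),

$$\sum_{i<j}a_{ij}\le\sum_iw_i+2\sum_{r\le q}2^{r+1}w_{g_r}\le\sum_iw_i+8\sum_{r\le q}|I_r|\,w_{g_r}.$$

By the choice of $g_r$,

$$|I_r|\,w_{g_r}\le\sum_{i\in I_r}(m_{g_ri}+w_i)\le\frac1{|I_r|}\sum_{g,i\in I_r}(w_g+w_i)+\sum_{i\in I_r}w_i=3\sum_{i\in I_r}w_i.$$

This gives the ratio $25$.

Our lower bounds use a standard fact, whose proof we include. A *cover* of a multigraph replaces each vertex by a *fiber* of $p$ vertices, and each edge by a perfect matching between the two fibers. The vertices of a fiber lie *over* the original vertex.

**Lemma 4.1.** *Every finite connected loopless multigraph $B$ has finite connected covers of arbitrarily large girth.*

*Proof.* Take the vertex set $V(B)\times\mathbb Z_2^{E(B)}$. For each edge $f=uv$, join $(u,x)$ to $(v,x+\mathbf 1_f)$. A cycle in this cover projects to a closed walk without immediate reversals that uses each edge an even number of times. The edges used contain a cycle of $B$, so the girth has at least doubled. Take a component and repeat. $\square$

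**Example 4.2.** We construct a random instance on which every online algorithm must, in effect, pay for a sequence of hubs. Let $T\ge3$ and $k\ge2T$, and put

$$u_t=\max(t-2,1),\qquad w_t=1/u_t,\qquad W=\sum_{t=1}^Tw_t\le3+\ln T,\qquad \Lambda=W+2e\ln(T-1).$$

Let $L$ be a large integer. The vertices of a graph $B$ are the words of length at most $T$ over an alphabet of $L$ letters. Words of length $T$ are called *leaves*. For $1\le t\le T$, join each word of length $t-1$ to every leaf extending it, by an edge of length $w_t$. Let $G$ be a finite connected cover of $B$, with the inherited lengths, in which every cycle has total length greater than $6\Lambda$. Let $d$ be its shortest-path metric. Any path of length at most $3\Lambda$ is then the unique shortest path between its ends.

Choose a leaf $\omega$ uniformly at random. For $1\le t\le T+1$, let $v_t$ be its prefix of length $t-1$, and let $\Omega_t$ be the set of words beginning with $v_t$. For $t\le T$, the layer $X_t$ is the fiber over $v_t$. The other $k-T$ layers are copies of the fiber over $\omega$, and copies of the same vertex are at distance zero.

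Each vertex $x$ over $\omega$ has one neighbor in each of $X_1,\dots,X_T$. These neighbors and the copies of $x$ form a clique, and the resulting cliques are disjoint. Therefore

$$c(M_{\rm opt})\le p(k-1)W. \tag{4.4}$$

Now fix the random choices of an online algorithm and a vertex $y_1\in X_1$. Let $y_t$ be the vertex of $X_t$ placed in the clique of $y_1$. For $t\le T$, let $Y_t$ be the union of the shortest paths from $y_1$ to those $y_i$ with $i\le t$ and $d(y_1,y_i)\le2\Lambda$. This subgraph is determined by $v_t$, and it has at most $K=T(2\Lambda T+1)$ vertices.

Call the clique *regular* if, for every $t\le T$, no vertex of $Y_t$ lies over $\Omega_{t+1}$. Given $v_t$, the set $\Omega_{t+1}$ is uniformly distributed among $L$ disjoint sets. So the clique is regular with probability at least $1-TK/L$. We claim that a regular clique satisfies

$$\sum_{t=1}^Td(y_t,x)\ge\Lambda\qquad\text{for every }x\text{ over }\omega. \tag{4.5}$$

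We may assume that $d(y_t,x)<\Lambda$ for all $t\le T$. Then $y_t\in Y_t$. Let $P$ be the shortest path from $y_1$ to $x$, and let $q_t$ be its last vertex not lying over $\Omega_{t+1}$. An edge of $B$ with exactly one end in $\Omega_{t+1}$ has its other end in $\{v_1,\dots,v_t\}$. Hence $q_t$ lies over one of these words. If $q_t\ne q_{t-1}$, then $q_t$ comes after $q_{t-1}$ on $P$. In that case it lies over $\Omega_t$, and thus over $v_t$.

Put $t_1=1$, let $t_2<\dots<t_n$ be the indices $t\le T$ with $q_t\ne q_{t-1}$, and put $t_{n+1}=T+1$. Each $q_{t_r}$ lies over $v_{t_r}$.

Suppose $t_r\le t<t_{r+1}$. Walk from $y_t$ to $y_1$ along the shortest path, which lies in $Y_t$, and then along $P$ to $q_t$. By regularity, this walk avoids the vertices of $P$ after $q_t$. Reduce it to a path and append the rest of $P$. The result has length less than $3\Lambda$, so it is the shortest path from $y_t$ to $x$.

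This path contains $q_{t_l}$ for every $l\ge r$, as an interior vertex whenever $t_l\ne t$. For $s\le T$, all edges at a vertex over $v_s$ have length $w_s$ and end at vertices over leaves. Consequently

$$d(y_t,x)\ge w_t+2\sum_{l\ge r,\ t_l\ne t}w_{t_l}.$$

Summing over $t$, we obtain

$$\sum_{t=1}^Td(y_t,x)\ge W+2\sum_{l=1}^n\frac{t_{l+1}-2}{u_{t_l}}\ge W+2e\sum_{l=1}^n\ln\frac{u_{t_{l+1}}}{u_{t_l}}=\Lambda.$$

The second inequality uses $z\ge e\ln z$; if $t_{l+1}=2$, both corresponding terms are zero. This proves (4.5).

A regular clique thus has sum cost at least $(k-T)\Lambda$. Average over $\omega$ and over the random choices of the algorithm, compare with (4.4), and let $L\to\infty$. The ratio of the algorithm is at least

$$\frac{k-T}{k-1}\left(1+\frac{2e\ln(T-1)}{3+\ln T}\right).$$

For $T=\lfloor\sqrt k\rfloor$, this is $1+2e-O(1/\ln k)$.

## 5. Star costs

Choose a center $z^*$ in each clique $Z\in M_{\rm opt}$. Put $w_i=\sum_Zd(z^*,z_i)$ for $i\le k$, and $w_i=0$ for $i>k$. Then $\sum_iw_i=c(M_{\rm opt})$, and $m_{uv}\le w_u+w_v$ for $u,v\le k$.

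Let $h_q$ be the last hub not exceeding $k$. On the tree path from $i$ to $h_q$, every vertex other than $i$ is a hub $h_r$ with $i<h_{r+1}$. Centering all stars in $X_{h_q}$ therefore gives

$$c(M)\le\sum_ia_{ih_q}\le\sum_iw_i+2\sum_r(h_{r+1}-1)w_{h_r}.$$

By (4.1) with $\lambda=e$, we conclude that $\mathbb E\,c(M)\le(1+2e)\,c(M_{\rm opt})$.

**Example 5.1.** Take the random instance of Example 4.2. The assignment used for (4.4) has star cost at most $pW$. Let $y$ be a center of a regular clique, and let $x$ be the nearest to $y$ among the last $k-T$ vertices of that clique. Since $k-T\ge T$, inequality (4.5) shows that the clique costs at least

$$\sum_{t=1}^Td(y_t,y)+T\,d(y,x)\ge\sum_{t=1}^Td(y_t,x)\ge\Lambda.$$

Letting $L\to\infty$, every online algorithm has ratio at least $\Lambda/W$. With $T=\lfloor\sqrt k\rfloor$, this completes the proof of Theorem 3.1.

## 6. Tour and tree costs

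Put $\kappa=2$ for tour costs and $\kappa=1$ for tree costs. For any vertex $x_h$ of a partial clique $X$, we have $c(X\cup\{u\})\le c(X)+\kappa\,d(x_h,u)$. Step $t$ of the recursive heuristic therefore increases the total cost by at most $\kappa m_{ht}$, for every $h<t$. Averaging over $h$ gives

$$c(M)\le\kappa\sum_{Z\in M_{\rm opt}}\ \sum_{t=2}^k\frac1{t-1}\sum_{h<t}d(z_h,z_t). \tag{6.1}$$

A *cut* divides the indices into two classes, with distance $1$ between the classes and $0$ within them. The distances in $Z$ are bounded above by a nonnegative combination of cuts of total weight $c(Z)/\kappa$. For tree costs, use the cuts defined by the edges of a minimum spanning tree, weighted by their lengths. For tour costs, lay out the tour on a circle of circumference $c(Z)$ and cut along a uniformly random diameter. Two points at arc distance $\ell$ are separated with probability $2\ell/c(Z)$.

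It remains to bound the double sum over $t$ and $h$ for one cut. Describe the cut by signs $\xi_t=\pm1$, and put $\zeta_t=\xi_1+\dots+\xi_t$. The number of $h<t$ separated from $t$ is $(t-1-\xi_t\zeta_{t-1})/2$, and $2\xi_t\zeta_{t-1}=\zeta_t^2-\zeta_{t-1}^2-1$. So the double sum equals

$$\frac{k-1}2+\frac14\sum_{t=2}^k\frac{1+\zeta_{t-1}^2-\zeta_t^2}{t-1}\le\frac{k-1}2+\frac{H_{k-1}+1}4. \tag{6.2}$$

Here we used that $\zeta_1^2=1$ and that every other $\zeta_t^2$ has a negative total coefficient. The upper bound of Theorem 3.3 follows.

**Example 6.1.** Let $I$ be the set of words of length $k$ over $L$ letters, and give $\{0,1\}^I$ the Hamming distance. Choose $\omega\in I$ and bits $b_1,\dots,b_k$ uniformly and independently. Let $I_t$ consist of the words agreeing with $\omega$ in the first $t$ letters. The layer $X_t$ is a copy of

$$\Big\{x\in\{0,1\}^I:\ \sum_{i\in I_t}x_i\equiv b_t \pmod 2\Big\}.$$

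Each edge of the cube in direction $\omega$ contains exactly one vertex of every layer. Hence $c(M_{\rm opt})\le\kappa p$.

Follow one clique $y_1,y_2,\dots$ of an online algorithm, and let $J_t$ be the set of coordinates on which $y_1,\dots,y_t$ do not all agree. The final cost of the clique is at least $\kappa|J_k|$.

Condition on the first $t-1$ steps, and suppose that $|J_{t-1}|<k$. With probability at least $1-k/L$, the set $I_t$ is disjoint from $J_{t-1}$. Given $I_t$, the point $y_1$ violates the parity condition of $X_t$ with probability $1/2$. If both events occur, then $y_t$ differs from $y_1$ in a coordinate outside $J_{t-1}$.

Thus each step $t\ge2$ satisfies $|J_{t-1}|\ge k$ or $J_t\ne J_{t-1}$ with probability at least $(1-k/L)/2$. The number of such steps is at most $|J_k|$. Therefore $\mathbb E|J_k|\ge(k-1)(1-k/L)/2$, and letting $L\to\infty$ completes the proof of Theorem 3.3.

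## 7. Recursive heuristics

In this section instances are metric and $c$ is the sum cost function. We first derive the upper bounds and then construct the examples.

Let $M$ be the result of a single pass, and let $h\ne t$. At step $t$, each partial clique could have received the vertex that an optimal matching between $X_h$ and $X_t$ pairs with its eventual vertex $x_h$. By the triangle inequality, this would have added at most $\sum_{i<t}a_{ih}+(t-1)m_{ht}$ to the cost. So (3.1) holds, the case $h=t$ being trivial. By (2.1) and scaling, $\alpha_k$ is at most the value of the linear program in Theorem 3.4.

Now let $a,m$ be any pseudometrics satisfying (3.1). Put

$$S_t=\sum_{i<t}a_{it},\qquad A_t=\sum_{s\le t}S_s,\qquad D_t=\frac{A_t}{t(t+1)},\qquad \mu=\sum_{i<j}m_{ij}.$$

Let $w_i=\frac1k\sum_jm_{ij}$ and $W_n=\sum_{i\le n}w_i$. Then $m_{ij}\le w_i+w_j$ and $W_k=2\mu/k$. Also $kW_n\le\mu+\sum_{i<j\le n}m_{ij}\le\mu+nW_n$, so

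$$W_n\le\frac{\mu}{k-n}\qquad(n<k). \tag{7.1}$$

Averaging (3.1) over $h<t$, as in [1], gives $S_t\le2A_{t-1}/(t-1)+\sum_{h<t}m_{ht}$. Equivalently,

$$D_t\le D_{t-1}+\frac1{t(t+1)}\sum_{h<t}m_{ht}. \tag{7.2}$$

Since $\sum_{h<t}m_{ht}\le tw_t+W_k$, it follows that

$$D_k\le D_s+\frac{2W_k}{s+1}\qquad(s\le k). \tag{7.3}$$

The improvement over [1] comes from also using the single choice $h=t-1$. It gives $S_t\le S_{t-1}+(t-1)(w_{t-1}+w_t)$, and hence $S_t\le2\sum_{u\le t}uw_u$. Therefore

$$\sum_{s\le n}\frac{D_s}{s+2}=\sum_{t\le n}S_t\sum_{s=t}^n\frac1{s(s+1)(s+2)}\le\sum_{t\le n}\frac{S_t}{2t(t+1)}\le W_n. \tag{7.4}$$

For large $k$, take $\ell=\lceil\ln k\rceil$ and $n=\lfloor k/\ln k\rfloor$. From (7.1), (7.3) and (7.4),

$$D_k\sum_{s=\ell}^n\frac1{s+2}\le W_n+\frac{2W_k}{\ell+1}\le(1+o(1))\frac\mu k.$$

The sum on the left is $(1-o(1))\ln k$. Thus $A_k\le(1+o(1))\mu k/\ln k$, which is the upper estimate in Theorem 3.4.

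If the layers are taken in uniformly random order, then $\sum_{h<t}m_{ht}$ has expectation $(t-1)\mu/\binom k2$. Summing (7.2) yields

$$\mathbb E\,c(M)\le2\,\frac{k+1}{k-1}\,\ln k\cdot c(M_{\rm opt}). \tag{7.5}$$

This is essentially the multiple-pass bound of [1]. The best order does at least as well, which gives the upper bound in Theorem 3.5.

For the lower bounds, we glue prescribed small metric spaces into an instance without creating shortcuts. A *cell* is a finite metric space whose points are colored with $1,\dots,k$, every color being used. A *copy* of a cell in an instance is an isometric embedding that sends points of color $i$ into $X_i$.

**Lemma 7.1.** *Given finitely many cells and $\Lambda>0$, there are layers $X_1,\dots,X_k$ of a common size $p$, a metric $d$ on their union, and $p$ copies of each cell, with the following properties.*

(i) *The $p$ images of any point of a cell are the $p$ vertices of its layer.*

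(ii) *The distance $d(u,v)$ is the least length of a chain from $u$ to $v$ in which each step stays within one of the copies.*

(iii) *For every copy $C$ and every vertex $z\notin C$, either $d(y,z)\ge\Lambda$ for all $y\in C$, or there is a vertex $g\in C$, called the gate, such that $d(y,z)=d(y,g)+d(g,z)$ for all $y\in C$.*

*Proof.* Form a bipartite multigraph with one node for each cell and one for each color. Each point of a cell contributes an edge from that cell to its color. Take a connected cover of large girth by Lemma 4.1, and let $X_i$ be the fiber over color $i$. The neighbors of a node over a cell correspond bijectively to the points of that cell. They form one copy, and we give them the distances of the cell. Then (i) holds, and we define $d$ by (ii).

Let $\delta$ and $\Delta$ be the least and greatest positive distances in the cells. Choose the girth so large that every ball of radius $2(\Lambda+\Delta)/\delta+1$ in the cover induces a tree. A chain of length at most $\Lambda+\Delta$ starting in $C$ corresponds to a walk in this tree around the node of $C$. Deleting that node leaves one branch for each vertex of $C$.

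Such a chain from $y\in C$ to the branch of $g\in C$ must visit $g$, and its steps within $C$ lead from $y$ to $g$. By the triangle inequality in the cell, these steps have total length at least the cell distance from $y$ to $g$. Hence the copy is isometric. If $z$ is at distance less than $\Lambda$ from some vertex of $C$, it is within $\Lambda+\Delta$ of all of them. The vertex $g$ whose branch contains $z$ is then a gate. $\square$

**Example 7.2.** Let $m\le a$ be pseudometrics satisfying (3.1), and let $\eta>0$. Take two cells with one point of each color. The first has distances $a_{ij}+\eta$ and the second has distances $m_{ij}+2\eta$, for $i\ne j$. Apply Lemma 7.1 with $\Lambda$ larger than all these distances. By (i), the copies of either cell form an assignment.

Let $C=\{y_1,\dots,y_k\}$ be a copy of the first cell, let $t\ge2$, and let $z\in X_t$ differ from $y_t$. Suppose that $z$ has the gate $y_h$. A chain from $y_h$ to $z$ has at least two steps, or is a single step in a copy of the second cell. Since $m\le a$ and $m$ is a pseudometric, $d(y_h,z)\ge m_{ht}+2\eta$. By (3.1),

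$$\sum_{i<t}d(y_i,z)\ge\sum_{i<t}a_{ih}+(t-1)(m_{ht}+2\eta)>\sum_{i<t}(a_{it}+\eta)=\sum_{i<t}d(y_i,y_t).$$

If $z$ has no gate, the same conclusion follows from the choice of $\Lambda$. So $y_t$ is the unique cheapest extension of $\{y_1,\dots,y_{t-1}\}$. By induction, the heuristic returns the copies of the first cell. Comparing with the copies of the second cell and letting $\eta\to0$, we see that $\alpha_k$ equals the value of the linear program.

**Example 7.3.** For $i\ne j$ take $a_{ij}=1$ and $m_{ij}=w_i+w_j$, where now $w_1=\frac12$ and $w_i=\frac1{2(i-1)}$ for $i\ge2$. Then $m\le a$. For $h\ge t$, condition (3.1) is immediate. For $h<t$, it requires $(t-1)m_{ht}\ge1$, which holds because $m_{ht}\ge2w_t$. The quotient of $\sum_{i<j}a_{ij}$ by $\sum_{i<j}m_{ij}$ is $k/(1+H_{k-1})$. This completes the proof of Theorem 3.4.

**Example 7.4.** We finally construct an instance that is bad for all orders at once. In each resulting clique, the $j$th vertex will be at distance $R_j\approx2\ln j$ from most earlier vertices, and slightly closer to the most recent ones.

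*The parameters.* Fix an integer $n\ge3$ and put $\gamma=(n-1)/(n+1)$. Choose $t_0>n^2+1$ such that $1+nH_t<t/n$ for all $t\ge t_0$. Then choose $t_1>t_0$ such that $\gamma\sum_{g=t_0}^{t_1-1}1/(g-1)\ge2n$. These choices do not depend on $k$.

Write $j'=\max(j-t_1,0)$. For $i<j$, define

$$b(i,j)=\begin{cases}n-1&\text{if }i>t_1\text{ and }nj'\le(n+1)i',\\ 0&\text{otherwise.}\end{cases}$$

For fixed $i$, this is nonincreasing in $j$. Counting the nonzero terms gives

$$P_j:=\sum_{i<j}b(i,j)=(n-1)\Big\lfloor\frac{j'}{n+1}\Big\rfloor,\qquad \sum_{j>i}b(i,j)\le\Big(1-\frac1n\Big)(i-1). \tag{7.6}$$

Let $\theta_1=0$, let $\theta_g=1/(nt_0)$ for $2\le g<t_0$, and let $\theta_g=\gamma$ for $g\ge t_0$. Put

$$\rho_g=\theta_g+P_{g+1}-P_g,\qquad R_1=R_2=1,\qquad R_{g+1}=R_g+\frac{\rho_g}{g-1}\quad(g\ge2).$$

We have $\theta_g\le1-1/n$ and $\rho_g\le n$. The sequence $R_2,R_3,\dots$ is strictly increasing, and

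$$R_{t_0}\le1+\frac1n,\qquad R_{t_1}\ge2n,\qquad R_{t+1}<\frac tn\quad(t\ge t_0). \tag{7.7}$$

For $g\ge t_1$, the sequence $\rho_g$ is periodic with mean $2\gamma$. Hence

$$R_j=2\gamma\ln j+O_n(1). \tag{7.8}$$

*The cells.* For each pair of colors $u<v$, define a cell $C_{uv}$. Its points are the sequence $(u)$ and all sequences of distinct colors beginning with $(u,v)$. The color of a sequence is its last entry, and its *depth* is its number of entries. Distinct points $y,z$ of depths $i\le j$ have distance

$$d(y,z)=\begin{cases}R_j-b(i,j)&\text{if }y\text{ is a prefix of }z,\\ R_j+1&\text{otherwise.}\end{cases}$$

The points $(u)$ and $(u,v)$ are at distance $1$, and all other distances exceed $1$.

To check the triangle inequality, take three points of depths $i\le j\le l$. If $j\le t_1$, the two sides at the third point have lengths in $\{R_l,R_l+1\}$, and the remaining side has length in $[1,R_l+1]$. If $j>t_1$, then $R_j\ge2n$. The two sides now have lengths in $[R_l-n+1,R_l+1]$, and the remaining side has length in $[n+1,R_l+1]$. In either case, the remaining side lies between the difference and the sum of the other two.

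Add one further cell with one point of each color and all distances $1+1/n$. Apply Lemma 7.1 with $\Lambda>R_k$. The copies of the last cell show that

$$c(M_{\rm opt})\le p\Big(1+\frac1n\Big)\binom k2. \tag{7.9}$$

*The run of the heuristic.* Let $\sigma$ be any order. Exchanging its first two entries does not affect the heuristic, so assume $\sigma_1<\sigma_2$. In a copy $C$ of $C_{\sigma_1\sigma_2}$, let $y_i$ be the point $(\sigma_1,\dots,\sigma_i)$. We prove by induction that, after $t$ layers, the partial cliques are the sets $\{y_1,\dots,y_t\}$ in the $p$ copies.

For $t=2$, the pairs $\{y_1,y_2\}$ form a perfect matching. By (ii), they are the only pairs at distance at most $1$ between these two layers. So this matching is the unique optimal one.

Let $2\le t<k$. Fix $C$, and put

$$F(z)=\sum_{i\le t}d(y_i,z),\qquad S=F(y_{t+1})=tR_{t+1}-P_{t+1}.$$

We shall verify two statements.

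(a) $F(y_h)+t>S$ for all $h\le t$.

(b) $F(y)\ge S$ for all other $y\in C$, with equality only if $y$ extends $y_t$ by exactly one entry.

They imply that $y_{t+1}$ is the unique minimizer of $F$ in the layer $X_{\sigma_{t+1}}$. For competitors in $C$, this follows from (b). A competitor $z\notin C$ with gate $g$ has $F(z)\ge F(g)+t>S$, and one without a gate has $F(z)\ge t\Lambda>S$. By (i), the minimizers belonging to different copies are distinct, so the induction step follows.

For $h\le t$, let $\Phi_h=(h-1)R_h+\sum_{h<i\le t}R_i$. Then $\Phi_{g+1}-\Phi_g=\rho_g$ for $g<t$, and $tR_{t+1}-\Phi_t=R_{t+1}+\rho_t$. Adding these identities gives

$$S-(\Phi_h-P_h)=R_{t+1}+\sum_{g=h}^t\theta_g. \tag{7.10}$$

To prove (a), note that $F(y_h)=\Phi_h-P_h-\sum_{h<j\le t}b(h,j)$. Therefore

$$S-F(y_h)=R_{t+1}+\sum_{g=h}^t\theta_g+\sum_{h<j\le t}b(h,j).$$

If $t<t_0$, this is at most $1+2/n<2\le t$. If $t\ge t_0$, then (7.6) and (7.7) show that it is less than

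$$\frac tn+\Big(1-\frac1n\Big)(t-h+1)+\Big(1-\frac1n\Big)(h-1)=t.$$

To prove (b), first let $y$ have depth $h\le t$, with $y\ne y_h$. Then $h\ge3$, and $d(y_i,y)=R_i+1$ for $h\le i\le t$. For $i<h$ we have $d(y_i,y)\ge R_h-b(i,h)$. So $F(y)\ge\Phi_h-P_h+R_h+(t-h+1)$, and (7.10) yields

$$S-F(y)\le\sum_{g=h}^t\Big(\frac{\rho_g}{g-1}+\theta_g-1\Big).$$

Every term is negative. This is clear for $g<t_0$. For $g\ge t_0$, use $\rho_g/(g-1)<1/n$ and $\theta_g\le1-1/n$.

Now let $y$ have depth $h\ge t+1$. For every $i\le t$,

$$d(y_i,y)\ge R_h-b(i,h)\ge R_{t+1}-b(i,t+1)=d(y_i,y_{t+1}).$$

Equality for $i=t$ requires that $y_t$ be a prefix of $y$ and that $h=t+1$. This proves (b) and completes the induction.

*The resulting cost.* By (7.6) and (7.8), every order produces an assignment of cost

$$p\sum_{j=2}^k\big((j-1)R_j-P_j\big)=p\binom k2\big(2\gamma\ln k+O_n(1)\big).$$

In view of (7.9), the ratio of the multiple-pass heuristic is at least $\frac{2\gamma}{1+1/n}\ln k-O_n(1)$. The coefficient of $\ln k$ tends to $2$ as $n\to\infty$. Together with (7.5), this proves Theorem 3.5.
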